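# SENSITIVITY OF SEPARATELY CONTINUOUS VECTOR EQUILIBRIUM PROBLEMS: A THRESHOLD AT THE EXPONENT TWO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kimura and Yao showed that the solutions of a vector equilibrium problem depend continuously on the compact convex constraint set when the bifunction is jointly cone-continuous, strictly properly quasiconcave in its first variable and cone-quasiconvex in its second. We ask when separate continuity can replace joint continuity. For bifunctions vanishing on the diagonal, on the unit ball of $\ell^r$ with the weak topology, $1<r<\infty$, it can if and only if $r>2$. For $r\le 2$, a single quadratic bifunction produces, along moving segments, every meager $F_\sigma$ subset of $[0,1]$ as the discontinuity set of the solution, and no other sets can occur. The positive half rests on an extension of Pitt's theorem from bilinear forms to saddle functions.

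*Mathematics Subject Classification:* 49K40, 90C31, 46B20, 54C60.

*Key words and phrases:* Vector equilibrium problem, Sensitivity, Separate continuity, Saddle function, Pitt's theorem.

## 1. Introduction

Let $X$ be a convex subset of a real Hausdorff topological vector space, and let $Z\ne\{0\}$ be a real topological vector space ordered by a solid pointed convex cone $C$. Let $\Gamma$ and $\Lambda$ be topological spaces. Given $f:\Gamma\times X\times X\to Z$ and $A:\Lambda\to 2^X\setminus\{\emptyset\}$, the parametric vector equilibrium problem is

$$\text{(PVEP)}\qquad \text{find } x\in A(\lambda)\text{ with } f(p,x,y)\notin-\operatorname{int}C\ \text{ for every } y\in A(\lambda).$$

Its solution set is denoted by $\Omega(p,\lambda)$.

Kimura and Yao [8] proved two kinds of continuity theorem for $\Omega$. Their Theorems 6.1 and 6.3 give continuity in $(p,\lambda)$ and require cone-continuity of $f$ in all variables jointly. Their Theorem 6.2 requires no joint continuity in $(x,y)$, but it keeps $\lambda$ fixed. This raises the question whether a moving constraint really needs joint continuity in $(x,y)$. The difference matters in weak topologies, where even the inner product of an infinite-dimensional Hilbert space is only separately continuous on the unit ball.

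We keep the convexity hypotheses of [8, Theorem 6.3], fix $p$, and assume two-sided cone-continuity in $x$ and in $y$ separately. Let $X$ be the unit ball of $\ell^r$, $1<r<\infty$, with the weak topology, and let $A$ be continuous with closed convex values. We prove the following.

- If $r>2$, then $\Omega(p,\cdot)$ is upper semicontinuous. It is continuous if, in addition, $f$ vanishes on the diagonal or is $C$-convex in $y$ (Theorems 4.1 and 4.2).
- If $r\le2$, both conclusions fail for a quadratic bifunction having both additional properties. With $\Lambda=[0,1]$, its unique solution can be discontinuous on exactly any prescribed meager $F_\sigma$ set, and hence almost everywhere (Theorem 5.1). For bifunctions vanishing on the diagonal, no other discontinuity sets occur (Theorem 5.2).

For bifunctions vanishing on the diagonal, we also settle the question on every infinite-dimensional closed subspace of $L^r[0,1]$, $1<r<\infty$ (Theorem 6.1).

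The stability theory of these problems has been developed in many directions; see [2, 3, 15], and [4] for a recent treatment of parametric optimization. The infinite-dimensional results for moving constraints that we know either impose a joint condition in the moving variables, such as semicontinuity or closedness of a level set, or use a stronger convergence of constraint sets, as in Mosco [9]. In finite dimensions, finite concave-convex functions are automatically jointly continuous in the interior of their domain [13, Theorem 35.1]. Related results under quasiconvexity are discussed in [14].

The closest antecedent of our positive result is linear. By Pitt's theorem [12], every bounded bilinear form on $\ell^a\times\ell^b$ is weakly sequentially continuous when $1/a+1/b<1$. Pełczyński [11] treated multilinear maps by measuring the growth of sums of weakly null sequences. We borrow that idea and the usual gliding hump selection. The new step, Theorem 3.1, is to carry out the argument for functions that are only quasiconcave-quasiconvex, for which no additivity is available.

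Section 2 contains preliminaries, and Section 3 the extension of Pitt's theorem. Section 4 treats continuity of the solution mapping, Section 5 gives the counterexamples, and Section 6 gives applications.

## 2. Preliminaries

**Definition 2.1** (see [8]). A mapping $h:X\to Z$ is

(i) *$C$-continuous* if for every $x\in X$ and $c\in\operatorname{int}C$ we have $h(u)\in h(x)-c+\operatorname{int}C$ for all $u$ near $x$;

(ii) *$C$-quasiconvex* if $\{x:h(x)\in z-C\}$ is convex for every $z\in Z$;

(iii) *$C$-convex* if $th(x_1)+(1-t)h(x_2)\in h(tx_1+(1-t)x_2)+C$ for all $x_1,x_2\in X$ and $t\in[0,1]$;

(iv) *strictly $(-C)$-properly quasiconvex* if, whenever $x_1\ne x_2$ and $0<t<1$, we have $h(tx_1+(1-t)x_2)\in h(x_i)+\operatorname{int}C$ for at least one $i\in\{1,2\}$.

**Definition 2.2.** We call $g:X\times X\to Z$ *admissible* if, for all $x,y\in X$:

(H1) $g(\cdot,y)$ and $g(x,\cdot)$ are both $C$-continuous and $(-C)$-continuous;

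(H2) $g(\cdot,y)$ is strictly $(-C)$-properly quasiconvex;

(H3) $g(x,\cdot)$ is $C$-quasiconvex;

(H4) $g(x,x)\notin-\operatorname{int}C$.

For $K\subset X$ put

$$\Omega_g(K)=\{x\in K: g(x,y)\notin-\operatorname{int}C\text{ for all }y\in K\}.$$

Thus $\Omega(p,\lambda)=\Omega_g(A(\lambda))$ for $g=f(p,\cdot,\cdot)$.

We use the scalarization of Gerth and Weidner [6]. Fix $\omega\in\operatorname{int}C$ and let $\xi(z)=\inf\{t:z\in t\omega-C\}$. This function is finite and sublinear, and

$$\xi(z+t\omega)=\xi(z)+t,\qquad \{\xi<t\}=t\omega-\operatorname{int}C=\bigcup_{s<t}(s\omega-C).$$

It does not decrease when an element of $C$ is added, and it increases strictly when an element of $\operatorname{int}C$ is added.

Consequently, if $g$ is admissible, then $\varphi=\xi\circ g$ is separately continuous, strictly quasiconcave in $x$, quasiconvex in $y$, and nonnegative on the diagonal. It is convex in $y$ when $g$ is $C$-convex in $y$. Moreover,

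$$\Omega_g(K)=\{x\in K:\varphi(x,y)\ge0\text{ for all }y\in K\}.\tag{1}$$

Conversely, a real function $\varphi$ with the first four properties gives an admissible bifunction $g=\varphi\,\omega$ satisfying (1). Our scalar counterexamples therefore apply to every $(Z,C)$.

**Lemma 2.1.** *If $g$ is admissible and $K\subset X$ is nonempty, compact and convex, then $\Omega_g(K)$ is nonempty and compact. If $g$ also vanishes on the diagonal, then $\Omega_g(K)$ is a singleton.*

*Proof.* Existence is Ky Fan's inequality [5]; see also [8, Theorem 3.2]. Closedness follows from (1). If $m$ is the midpoint of two distinct solutions $x_1,x_2$, then $\varphi(m,m)>\min_i\varphi(x_i,m)\ge0$, so $g(m,m)\ne0$. ∎

All Banach spaces below are real. We write $B_E$ for the closed unit ball of $E$ and $\rightharpoonup$ for weak convergence. Interiors of subsets of Banach spaces refer to the norm.

Suppose that $E$ is separable and reflexive. Then $B=B_E$, which we give the weak topology, is compact. Choose a sequence $(x_j^*)\subset B_{E^*}$ separating points, and put

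$$q(x,y)=\sum_{j\ge1}2^{-j}x_j^*(x)x_j^*(y),\qquad q(x)=q(x,x).\tag{2}$$

The form $q$ is jointly continuous on $B\times B$, and $q(x-y)^{1/2}$ metrizes $B$. For $E=\ell^r$ we use the coordinate functionals in (2).

Let $\mathcal K$ be the space of nonempty closed convex subsets of $B$, with the corresponding Hausdorff metric. A mapping $A:\Lambda\to\mathcal K$ is continuous exactly when it is both upper semicontinuous (u.s.c.) and lower semicontinuous (l.s.c.) as a set-valued mapping. It therefore suffices to study $\Omega_g$ on the metric space $\mathcal K$.

If $K_k\to K$ in $\mathcal K$, then every point of $K$ is a weak limit of points $x_k\in K_k$, and every weak cluster point of a sequence $x_k\in K_k$ belongs to $K$. Segments converge in $\mathcal K$ whenever their endpoints converge weakly.

**Definition 2.3** (compare [11]). For a sequence $u=(u_k)$ in a Banach space, let

$$\sigma_n(u)=\sup\Big\{\Big\|\sum_{k\in I}u_k\Big\|:|I|\le n\Big\}.$$

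For $0<\alpha<1$, we write $E\in\mathcal S(\alpha)$ if every weakly null sequence in $E$ has a subsequence $u$ with $\sigma_n(u)=o(n^\alpha)$.

Since a cube is the convex hull of its vertices,

$$\Big\|\sum_{k\in I}c_ku_k\Big\|\le c\,\sigma_n(u)\qquad\text{if }|I|\le n\text{ and }0\le c_k\le c.\tag{3}$$

**Remark 1.** A weakly null sequence in $\ell^r$, $1<r<\infty$, has a subsequence that differs from a bounded disjointly supported sequence by an absolutely summable one. Hence $\ell^r\in\mathcal S(\alpha)$ for $1/r<\alpha<1$. In particular, $\ell^r\in\mathcal S(1/2)$ when $r>2$.

## 3. Joint Semicontinuity of Saddle Functions

We call a sequence $(y_k)$ in a subset $Y$ of a Banach space $F$ *interior* if there is $\delta>0$ such that $y_k+\delta B_F\subset Y$ for all $k$.

**Theorem 3.1.** *Let $0<\alpha<1$, $E\in\mathcal S(\alpha)$ and $F\in\mathcal S(1-\alpha)$. Let $X\subset E$ and $Y\subset F$ be closed convex sets with nonempty interiors. Suppose that $\varphi:X\times Y\to\mathbb R$ is weakly sequentially continuous in each variable, quasiconcave in the first and quasiconvex in the second. Let $x_k\rightharpoonup x$ in $X$ and $y_k\rightharpoonup y$ in $Y$, and assume:*

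(i) *$(y_k)$ is interior;*

(ii) *$\varphi(x,y)<\sup_{z\in X}\varphi(z,y)$.*

*Then $\limsup_k\varphi(x_k,y_k)\le\varphi(x,y)$.*

*Proof.* Suppose that the conclusion fails. After passing to a subsequence, there is $\gamma$ such that

$$\varphi(x,y)<\gamma<\sup_{z\in X}\varphi(z,y),\qquad \varphi(x_k,y_k)\ge\gamma\quad\text{for all }k.$$

Put $u_k=x_k-x$ and $v_k=y_k-y$. Passing to a further subsequence, we may assume that $\sigma_n(u)=o(n^\alpha)$ and $\sigma_n(v)=o(n^{1-\alpha})$. We will move a point of $\{\varphi<\gamma\}$, without leaving that set, into a norm ball on which $\varphi\ge\gamma$.

*Step 1: the jump persists near $y$.* Take $\delta$ from (i). Since $Y$ is weakly closed, $y+\delta B_F\subset Y$. Choose $\tau\in(0,1]$ with $\tau\|v_k\|\le\delta/2$ for all $k$, and put $w_k=(1+\tau)v_k$. Choose $0<\rho\le\tau\delta/2$ such that $\varphi(x,\cdot)<\gamma$ on $y+(\rho/\tau)B_F$. We claim that, for each $Q$ with $\|Q-y\|\le\rho$,

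$$Q+w_k\in Y\ \text{ for all }k,\qquad \varphi(x_k,Q+w_k)\ge\gamma\ \text{ for all large }k.\tag{4}$$

The first assertion holds because $\|Q+w_k-y_k\|\le\delta$. For the second, put $Q^*=y-(Q-y)/\tau$. Then $\varphi(x,Q^*)<\gamma$, so $\varphi(x_k,Q^*)<\gamma$ for large $k$. Since

$$y_k=\frac{(Q+w_k)+\tau Q^*}{1+\tau}$$

and $\varphi(x_k,y_k)\ge\gamma$, quasiconvexity gives (4).

*Step 2: a ball on which $\varphi\ge\gamma$.* The set $V=\{z\in\operatorname{int}X:\varphi(z,y)>\gamma\}$ is norm open. It is nonempty because $\operatorname{int}X$ is dense in $X$. It is covered by the relatively closed sets

$$\{z\in V:\varphi(z,Q)\ge\gamma\text{ for all }Q\in Y\text{ with }\|Q-y\|\le1/m\},\qquad m\ge1.$$

By Baire's theorem, one of them contains a ball. Decreasing $\rho$, which preserves (4), we obtain $z$ such that $z+\rho B_E\subset X$ and

$$\varphi(P,Q)\ge\gamma\qquad\text{if }\|P-z\|\le\rho\text{ and }\|Q-y\|\le\rho.\tag{5}$$

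*Step 3: choice of scales.* Fix $\theta\in(0,1)$ with $\varphi(x+\theta(z-x),y)<\gamma$. Let $M=\lceil n^\alpha\rceil$ and $N=\lceil n^{1-\alpha}\rceil$. Since $MN\le4n$, we can fix $n$ so large that

$$\sigma_{MN}(u)\le\theta^3\rho M,\qquad \sigma_{MN}(w)\le\rho N.\tag{6}$$

Define $s>0$ by $(1+s)^M=1/\theta$. Bernoulli's inequality gives $s\le1/(\theta M)$.

Consider a point of the form

$$x+t(z-x)-\sum_{k\in I}c_ku_k,\qquad \theta\le t\le1,\quad |I|\le MN,\quad 0\le c_k\le s/\theta.\tag{7}$$

By (3) and (6), it lies within $\theta\rho$ of $x+t(z-x)$. By convexity, $X$ contains the ball of radius $t\rho$ about $x+t(z-x)$. Thus every point (7) belongs to $X$.

*Step 4: the iteration.* For $m=0,\dots,M$, we construct a set $I_m$ of $mN$ indices and points

$$P_m=x+\theta(1+s)^m(z-x)-\sum_{k\in I_m}c_{m,k}u_k,\qquad Q_m=y+\frac1N\sum_{k\in I_m}w_k$$

such that

$$0\le c_{m,k}\le s(1+s)^m,\qquad \varphi(P_m,Q_m)<\gamma.\tag{8}$$

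Any such $P_m$ has the form (7), and $\|Q_m-y\|\le\rho$ by (6). For $m=0$, (8) holds by the choice of $\theta$.

Suppose that the construction is complete for some $m<M$. We will choose indices $k_1<\dots<k_N$ larger than those in $I_m$. For $0\le j\le N$, write

$$R_j=P_m-\frac{s}{1+s}\sum_{i\le j}u_{k_i},\qquad R_j'=x+(1+s)(R_j-x).$$

Whatever indices are chosen, these points have the form (7). We arrange, by induction on $j$, that

$$\varphi(R_j,Q_m)<\gamma,\qquad \varphi(R_j',Q_m+w_{k_i})<\gamma\quad(1\le i\le j).\tag{9}$$

For $j=0$ this follows from (8). Suppose that $k_1,\dots,k_{j-1}$ are fixed, and let the candidate $k=k_j$ tend to infinity. Then $R_j\rightharpoonup R_{j-1}$ and $R_j'\rightharpoonup R_{j-1}'$. By continuity in the first variable, all the inequalities in (9), except possibly the one with $i=j$, hold for large $k$.

For the remaining inequality, observe that

$$R_{j-1}=\frac{R_j'+s\,x_k}{1+s}.$$

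For large $k$, continuity in the second variable gives $\varphi(R_{j-1},Q_m+w_k)<\gamma$, while (4) gives $\varphi(x_k,Q_m+w_k)\ge\gamma$. Quasiconcavity forces $\varphi(R_j',Q_m+w_k)<\gamma$. This proves (9).

Now set

$$I_{m+1}=I_m\cup\{k_1,\dots,k_N\},\qquad P_{m+1}=R_N',\qquad Q_{m+1}=\frac1N\sum_{i=1}^N(Q_m+w_{k_i}).$$

The old coefficients have been multiplied by $1+s$, and the new ones equal $s$. By (9) and quasiconvexity, $\varphi(P_{m+1},Q_{m+1})<\gamma$. Thus (8) holds for $m+1$.

At the last stage, $\|P_M-z\|\le\theta\rho$ and $\|Q_M-y\|\le\rho$. Hence (8) contradicts (5). ∎

**Corollary 3.1.** *Keep the setting of Theorem 3.1, without assuming* (i) *or* (ii).

(a) *If $\varphi$ is concave in the first variable and $(y_k)$ is interior, then $\limsup_k\varphi(x_k,y_k)\le\varphi(x,y)$.*

(b) *If $\varphi$ is convex in the second variable and $(x_k)$ is interior, then $\liminf_k\varphi(x_k,y_k)\ge\varphi(x,y)$.*

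*Proof.* We have $E\times\mathbb R\in\mathcal S(\alpha)$. In case (a), the function $((x,t),y)\mapsto\varphi(x,y)+t$ on $(X\times\mathbb R)\times Y$ is concave and unbounded above in $(x,t)$, and quasiconvex in $y$. Apply Theorem 3.1 to the sequences $(x_k,0)$ and $y_k$. For (b), apply (a) to $(y,x)\mapsto-\varphi(x,y)$. ∎

**Corollary 3.2.** *Let $1<a,b<\infty$. The following are equivalent:*

(i) *every concave-convex function $\ell^a\times\ell^b\to\mathbb R$ that is weakly sequentially continuous in each variable is jointly weakly sequentially continuous;*

(ii) *$1/a+1/b<1$.*

*Proof.* Under (ii), choose $1/a<\alpha<1-1/b$ and use Remark 1 and Corollary 3.1. If (ii) fails, then $\sum_jx(j)y(j)$ is a bounded bilinear form. It equals $1$ at each pair $(e_k,e_k)$ of unit coordinate vectors, although these pairs tend weakly to zero. ∎

For bilinear functions, Corollary 3.2 is Pitt's theorem.

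## 4. Upper Semicontinuity and Continuity of Ω

**Theorem 4.1.** *Let $E\in\mathcal S(1/2)$ be separable and uniformly convex, and let $g:B\times B\to Z$ be admissible. Then $\Omega_g$ is u.s.c. on $\mathcal K$.*

*Proof.* Suppose that $x_k,y_k\in B$ have distinct weak limits. Then $\liminf_k\|x_k-y_k\|>0$, so uniform convexity gives

$$\limsup_k\|(1-t)x_k+ty_k\|<1\qquad(0<t<1).\tag{10}$$

These convex combinations therefore form an interior sequence once finitely many terms are omitted.

Since $B$ is compact, it suffices to prove that $\Omega_g$ has closed graph. Let $K_k\to K$, $x_k\in\Omega_g(K_k)$ and $x_k\rightharpoonup x$. Then $x\in K$. Suppose that $\varphi(x,y)<0$ for some $y\in K$, where $\varphi=\xi\circ g$. By (H4), $y\ne x$.

Choose $y_k\in K_k$ with $y_k\rightharpoonup y$. Choose $t\in(0,1)$ so close to $1$ that $w=(1-t)x+ty$ satisfies $\varphi(x,w)<0$. The points $w_k=(1-t)x_k+ty_k$ belong to $K_k$, converge weakly to $w$, and eventually form an interior sequence by (10). Also $\varphi(x,w)<0\le\varphi(w,w)$. Theorem 3.1 with $\alpha=1/2$ and $X=Y=B$ now gives

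$$0\le\limsup_k\varphi(x_k,w_k)\le\varphi(x,w)<0,$$

a contradiction. ∎

**Theorem 4.2.** *Let $E$ and $g$ be as in Theorem 4.1. Assume also one of the following conditions:*

(i) *$g(x,x)=0$ for every $x\in B$;*

(ii) *$g(x,\cdot)$ is $C$-convex for every $x\in B$.*

*Then $\Omega_g$ is continuous on $\mathcal K$.*

*Proof.* As in [8, Theorems 5.1 and 6.1], we distinguish singleton values from larger ones. An u.s.c. mapping with nonempty values is l.s.c. wherever its value is a singleton. By Lemma 2.1 and Theorem 4.1, this settles (i). In case (ii), it remains to consider $K_k\to K$ with $\Omega_g(K)$ containing at least two points.

Let $x\in\Omega_g(K)$, and let $U$ be an open neighborhood of $x$ in $B$. Take another solution $\bar x$, and choose $t\in(0,1)$ such that $x'=(1-t)x+t\bar x\in U$. Strict quasiconcavity gives

$$\varphi(x',y)>0\qquad\text{for all }y\in K.$$

Approximate $x$ and $\bar x$ weakly by points of $K_k$, and let $x_k'\in K_k$ be the corresponding convex combinations. Then $x_k'\rightharpoonup x'$, and this sequence is eventually interior by (10).

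Suppose that $x_k'\notin\Omega_g(K_k)$ for infinitely many $k$. Along a subsequence there are $y_k\in K_k$ with $\varphi(x_k',y_k)<0$ and $y_k\rightharpoonup y\in K$. Corollary 3.1(b) gives $\varphi(x',y)\le0$, a contradiction. Thus $x_k'\in U\cap\Omega_g(K_k)$ for all large $k$, and $\Omega_g$ is l.s.c. at $K$. ∎

## 5. Discontinuity of Ω

The next theorem applies to $\ell^r$ for $1<r\le2$, since the inclusion $\ell^r\to\ell^2$ is bounded and not compact.

**Theorem 5.1.** *Let $E$ be a separable reflexive space admitting a bounded noncompact operator into $\ell^2$. There is an admissible bifunction $g=\varphi\,\omega$ on $B\times B$ with the following properties:*

(i) *$\varphi$ is quadratic, strictly concave in $x$, strictly convex in $y$, and zero on the diagonal;*

(ii) *for every meager $F_\sigma$ set $D\subset[0,1]$, there is a continuous mapping $A:[0,1]\to\mathcal K$, whose values are segments, such that the unique solution $x(\lambda)\in\Omega_g(A(\lambda))$ is discontinuous exactly on $D$.*

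*Proof.* By reflexivity, there is a weakly null sequence $(e_j)\subset B$ whose images under the operator have norms bounded away from zero. A subsequence of the images is equivalent to the unit vector basis of $\ell^2$. Pass to this subsequence, and compose the operator with the orthogonal projection onto its closed span and with the resulting isomorphism. We obtain a bounded operator $x\mapsto(e_j^*(x))_{j\ge1}$ into $\ell^2$ such that $e_i^*(e_j)=\delta_{ij}$.

Define

$$b(x,y)=\sum_{j\ge1}\big(e_{2j}^*(x)e_{2j+1}^*(y)-e_{2j+1}^*(x)e_{2j}^*(y)\big),\qquad \varphi(x,y)=q(y)-q(x)+b(x,y).$$

The form $b$ is bounded, bilinear and skew-symmetric. Hence $\varphi$ is separately weakly continuous, (i) holds, and $g$ is admissible.

On a segment $\{v+th:|t|\le1\}\subset B$ with $h\ne0$, we have

$$\varphi(v+th,v+t'h)=\psi(t')-\psi(t),\qquad \psi(t)=q(h)t^2+\big(2q(v,h)+b(v,h)\big)t.\tag{11}$$

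The solution on this segment is therefore given by the minimizer of $\psi$ on $[-1,1]$.

If $D=\emptyset$, take $A$ constant. Otherwise write $D=\bigcup_{n\ge1}D_n$, with each $D_n$ nonempty, closed and nowhere dense. Let $(\beta_k)_{k\ge1}$ be a continuous partition of unity on $(0,\infty)$, with compact supports and at most two members nonzero at any point. Set $\beta_k(0)=0$ and

$$a_{nk}(\lambda)=\beta_k(\operatorname{dist}(\lambda,D_n))^{1/2}.$$

These functions are continuous, and

$$\sum_ka_{nk}\le2,\qquad \sum_ka_{nk}^2=\mathbf 1_{[0,1]\setminus D_n}.$$

Fix a bijection $j:\mathbb N^2\to\mathbb N$. For $\eta>0$, put

$$v(\lambda)=\eta\sum_{n,k}2^{-n}a_{nk}(\lambda)e_{2j(n,k)},\qquad h(\lambda)=\frac{e_1}{2}+\eta\sum_{n,k}2^{-n}a_{nk}(\lambda)e_{2j(n,k)+1}.$$

Then $\|v\|\le2\eta$ and $\|h-e_1/2\|\le2\eta$.

Both mappings are weakly continuous. Indeed, apply a functional $x^*\in E^*$. For fixed $n$, the series in $k$ converges uniformly in $\lambda$, because at most two of its terms are nonzero and $x^*(e_i)\to0$. The series in $n$ converges uniformly because of the factors $2^{-n}$.

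On the other hand,

$$b(v(\lambda),h(\lambda))=\eta^2\chi(\lambda),\qquad \chi=\sum_{n\ge1}4^{-n}\mathbf 1_{[0,1]\setminus D_n}.$$

The function $\chi$ is continuous at each point outside $D$, by uniform convergence. If $\lambda\in D_n$, choose $\lambda_i\to\lambda$ with $\lambda_i\notin D_n$. All summands are lower semicontinuous, so $\liminf_i\chi(\lambda_i)\ge\chi(\lambda)+4^{-n}$. Thus the discontinuity set of $\chi$ is exactly $D$.

Choose $\eta\le1/8$ so small that, for every $\lambda$, we have $q(h(\lambda))\ge q(e_1)/8$ and

$$t(\lambda):=-\frac{2q(v(\lambda),h(\lambda))+\eta^2\chi(\lambda)}{2q(h(\lambda))}\in(-1,1).\tag{12}$$

The segments $A(\lambda)=\{v(\lambda)+th(\lambda):|t|\le1\}$ lie in $B$ and depend continuously on $\lambda$. By (11), the solution is

$$x(\lambda)=v(\lambda)+t(\lambda)h(\lambda).$$

Since $e_1^*(x(\lambda))=t(\lambda)/2$, the mapping $x(\cdot)$ is continuous at a point exactly when $t(\cdot)$ is. Both terms involving $q$ in (12) are continuous. Hence $t(\cdot)$ and $\chi$ have the same discontinuity set. ∎

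**Remark 2.** A meager $F_\sigma$ subset of $[0,1]$ can have measure one, so the solution can be discontinuous almost everywhere. The same solutions arise from the admissible bifunction $\big(2q(x,y-x)+b(x,y-x)\big)\omega$, whose scalar part on the segment is $(t'-t)\psi'(t)$. The phenomenon therefore occurs for a strictly monotone linear variational inequality.

The class of sets in Theorem 5.1 cannot be enlarged.

**Theorem 5.2.** *Let $E$ be separable and reflexive, let $g:B\times B\to Z$ be admissible and zero on the diagonal, and let $A:[0,1]\to\mathcal K$ be continuous. Then the discontinuity set of the unique solution $x(\lambda)\in\Omega_g(A(\lambda))$ is a meager $F_\sigma$ set.*

*Proof.* Let $(z_n)$ be dense in $B$, and let $y_n(\lambda)$ be the unique minimizer of $q(\cdot-z_n)$ on $A(\lambda)$. Each $y_n$ is continuous by Berge's maximum theorem, and $\{y_n(\lambda):n\ge1\}$ is dense in $A(\lambda)$.

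A separately continuous real function on $[0,1]\times B$ is jointly continuous at every point of $G\times B$, for some dense $G_\delta$ set $G\subset[0,1]$; see [10]. By taking a countable intersection, choose one such $G$ for all the functions $(\lambda,x)\mapsto\varphi(x,y_n(\lambda))$.

Let $\lambda_k\to\lambda\in G$. Every cluster point $x$ of $x(\lambda_k)$ belongs to $A(\lambda)$ and satisfies $\varphi(x,y_n(\lambda))\ge0$ for all $n$. By density and continuity in the second variable, $x$ is a solution, so $x=x(\lambda)$. Compactness of $B$ now shows that $x(\cdot)$ is continuous at every point of $G$. Finally, the discontinuity set of any mapping into a metric space is $F_\sigma$. ∎

We next show that the hypotheses in Section 4 cannot simply be omitted, even for $r>2$. In the following examples $E=\ell^r$, with any $1<r<\infty$. We write $e_k$ for the unit coordinate vectors and $x(k)$ for coordinates.

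**Example 1** (one-sided continuity does not suffice). The function $\varphi(x,y)=\|y\|^r-\|x\|^r$ is weakly upper semicontinuous in $x$ and weakly lower semicontinuous in $y$, as in [8, Theorem 6.2]. Conditions (H2)–(H4) hold. For $k\ge2$, the solution on $[e_k,e_1]$ is $(e_k+e_1)/2$, which tends weakly to $e_1/2$. The solution on the limit segment $[0,e_1]$ is $0$.

**Example 2** (condition (H3) is needed). Put

$$b_k(x,y)=x(2k)y(2k+1)-x(2k+1)y(2k),$$

$$K_k=\Big\{\frac{e_{2k}}2+\frac t4(e_1+e_{2k+1}):|t|\le1\Big\},\qquad K=\Big\{\frac t4e_1:|t|\le1\Big\}.$$

Then $K_k\to K$. Consider

$$\varphi(x,y)=q(y)-q(x)+\sum_{k\ge1}|2y(2k)|^r\,b_k(x,y).$$

For fixed $y$, the series is a bounded linear functional of $x$. For fixed $x$, it converges uniformly in $y\in B$, because $\sum_k|2y(2k)|^r\le2^r$ and $\sup_{y\in B}|b_k(x,y)|\to0$. Thus (H1) and (H2) hold, and $\varphi$ vanishes on the diagonal.

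On $K_k\times K_k$, the function equals $q(y)-q(x)+b_k(x,y)$. In formula (11), the linear coefficient is $1/8$ and the quadratic coefficient is at most $1/16$. The unique solution therefore has $t=-1$, and it tends weakly to $-e_1/4$. The unique solution on $K$ is $0$.

**Example 3** (admissibility alone does not give lower semicontinuity). Let $c=2^{-1/r}$. A point of $B$ has at most one coordinate greater than $c$. For $k\ge2$, choose tent functions $T_k$ of height one, with disjoint supports in $(c,1)$ and peaks at $a_k\to1$. Define

$$\varphi(x,y)=1-q(x)-\frac{2}{1-c}\sum_{k\ge2}T_k(y(1))\,(x(k)-c)^+.$$

When either variable is fixed, at most one summand is not identically zero. Hence $\varphi$ is separately continuous, strictly concave in $x$ and quasiconvex in $y$. Also $\varphi(x,x)=1-q(x)\ge0$, so $\varphi\,\omega$ is admissible.

The segments $[e_k,a_ke_1]$ converge to $[0,e_1]$, on which $0$ is a solution. If $x=(1-t)e_k+ta_ke_1$ is a solution on the $k$th segment, testing with $y=a_ke_1$ gives $t\ge(1-c)/2$. Thus $x(1)\ge c(1-c)/2$, and lower semicontinuity fails at $[0,e_1]$.

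## 6. Applications

We use two classical facts about $L^r=L^r[0,1]$. If $2<r<\infty$, every weakly null sequence with norms bounded away from zero has a subsequence equivalent to the unit vector basis of $\ell^r$ or of $\ell^2$, and every subspace isomorphic to $\ell^2$ is complemented [7]. If $1<r\le2$, the Haar basis is unconditional and $L^r$ has cotype $2$; see [1, Chapter 6].

**Theorem 6.1.** *Let $1<r<\infty$, and let $E$ be an infinite-dimensional closed subspace of $L^r$. The following conditions are equivalent:*

(i) *$\Omega_g$ is u.s.c. on $\mathcal K$ for every admissible $g:B\times B\to Z$;*

(ii) *$\Omega_g$ is continuous on $\mathcal K$ for every admissible $g:B\times B\to Z$ vanishing on the diagonal;*

(iii) *$r>2$ and $E$ has no subspace isomorphic to $\ell^2$.*

*If they fail, the conclusion of Theorem 5.1 holds. In particular,* (i) *and* (ii) *hold for $E=\ell^r$ exactly when $r>2$, and they fail for $E=L^r$ for every $r\in(1,\infty)$.*

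*Proof.* The space $E$ is separable and uniformly convex. Under (iii), every weakly null sequence in $E$ has a subsequence that is either absolutely summable or equivalent to the unit vector basis of $\ell^r$. Thus $E\in\mathcal S(1/2)$, and Theorem 4.1 gives (i). Lemma 2.1 shows that (i) implies (ii).

Suppose that (iii) fails. By Theorem 5.1, it suffices to find a bounded noncompact operator $E\to\ell^2$. If $r>2$, take a projection of $L^r$ onto a copy of $\ell^2$ contained in $E$, and restrict it to $E$.

If $r\le2$, take a normalized weakly null sequence $(u_j)$ in $E$. After passing to a subsequence, there are projections $\Pi_j$ onto disjoint finite blocks of the Haar basis such that $\|\Pi_ju_j\|\ge1/2$. Unconditionality and cotype $2$ give a constant $L$ with

$$\sum_j\|\Pi_jx\|^2\le L\|x\|^2\qquad(x\in L^r).$$

Let $u_j^*$ be a functional of norm one norming $\Pi_ju_j$. The operator $Tx=(u_j^*(\Pi_jx))_j$ is bounded from $E$ to $\ell^2$. It is not compact, since $\|Tu_j\|\ge1/2$.

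For the last assertion, $\ell^r$ embeds isometrically in $L^r$ and contains no copy of $\ell^2$ when $r>2$, whereas the Rademacher functions span a copy of $\ell^2$ in every $L^r$. ∎

Returning to PVEP, we obtain the counterpart in $\lambda$ of [8, Theorem 6.2].

**Theorem 6.2.** *Let $X$ be the unit ball of $\ell^r$, $2<r<\infty$, with the weak topology. Assume the following conditions:*

(i) *$A$ is continuous with nonempty closed convex values;*

(ii) *$f(p,\cdot,\cdot)$ is admissible for each $p\in\Gamma$;*

(iii) *for each $p\in\Gamma$, this bifunction vanishes on the diagonal or is $C$-convex in its second variable.*

*Then $\Omega(p,\cdot)$ is continuous on $\Lambda$ for each $p\in\Gamma$.*

*Proof.* Apply Remark 1 and Theorem 4.2, and compose with $A$. ∎

This includes the $\varepsilon$-vector equilibrium problem $f(\varepsilon,x,y)=g(x,y)+\varepsilon$, $\varepsilon\in\operatorname{int}C$, when $g$ is admissible and $C$-convex in $y$.

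Our last example shows that Theorem 6.2 and [8, Theorem 6.2] do not combine to give joint continuity in $(p,\lambda)$.

**Example 4.** Use the notation of Example 2. Let $\Gamma=\{0\}\cup\{1/k:k\ge1\}$, let $\Lambda=\mathcal K$, and let $A$ be the identity. Define

$$f(0,x,y)=(q(y)-q(x))\omega,\qquad f(1/k,x,y)=\big(q(y)-q(x)+b_k(x,y)\big)\omega.$$

When either $x$ or $y$ is fixed, $b_k\to0$ uniformly in the other variable. Hence $f$ is jointly continuous in every pair of its three variables, and for $r>2$ both theorems apply. Nevertheless, the unique point of $\Omega(1/k,K_k)$ tends weakly to $-e_1/4$, while $\Omega(0,K)=\{0\}$.

**Remark 3.** For general separable uniformly convex spaces, we have proved a sufficient condition for continuity, namely $E\in\mathcal S(1/2)$, and a sufficient condition for its failure, namely the existence of a noncompact operator into $\ell^2$. We do not claim that these two cases exhaust all such spaces.
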